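\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}[1]{\langle #1\rangle}
\newcommand{\bga}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{The Continuous Random Energy Model on the Lattice and Its Infinite Replica Symmetry Breaking in Dimension $1+1$}
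\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous random energy model (CREM) is a Gaussian field on the paths of a tree, whose covariance is a function $A$ of the overlap. We study the same field on the paths of the simple random walk on $\Z^d$, when $A$ is an entire power series with non-negative coefficients. For such $A$, the model on the tree breaks replica symmetry at most once. On the lattice, a linear $A$ gives the directed polymer in a Gaussian environment.

We prove a Hopf--Lax formula for the enriched free energy in every dimension and study its optimizers, the Parisi measures. If $A$ is nonlinear, their support always contains zero, and replica symmetry is broken as soon as the free energy differs from its annealed value. If in addition $d=1$ and $A'(0)>0$, then zero is not an atom. In this case there are infinitely many levels of replica symmetry breaking at every positive temperature, however weak the nonlinearity. For generic $A$, the Parisi measure is the limiting law of the overlap.
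\end{abstract}

\section{Introduction}\label{sec:intro}

The continuous random energy model (CREM) of Bovier and Kurkova \cite{BK} is a Gaussian field indexed by the paths of length $N$ in the binary tree. Its covariance is $NA(R)$, where $R$ is the fraction of time that two paths spend together. Alban, Ho and Ko \cite{AHK} coupled this field to a Ruelle cascade and computed the resulting free energy by the Hamilton--Jacobi method, in the weak correlation regime $A(x)\le x$. Their work carries the method over to spins without independent coordinates. It also displays the rigidity of the tree in this regime: the free energy does not depend on $A$, and replica symmetry is broken at most once.

For $A(x)=x$, the CREM is the mean-field version \cite{DS} of the directed polymer in a random environment. This suggests keeping the covariance and replacing the tree by $\Z^d$, where two paths that have separated can meet again. The result is a spin glass whose configurations are random walk paths. It can also be read as a directed polymer under a mean-field perturbation, namely the nonlinear part of $A$.

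We compute the free energy of this model for power series $A$ with non-negative coefficients, and we show that it behaves very differently from the tree. In every dimension, any nonlinear term in $A$ makes it impossible for the Parisi measure to stay away from zero overlap. For $d=1$, any linear term in $A$ makes it impossible for the Parisi measure to have an atom there. When $d=1$ and both terms are present, the model must therefore have infinitely many levels of replica symmetry breaking, and this holds at arbitrarily high temperature.

\subsection{Notation and Definitions}\label{sec:notation}

Let $d\ge1$, and let $P$ be the law of the simple random walk $\sigma=(\sigma_n)_{n\geq 0}$ on $\Z^d$ started at the origin. The \emph{overlap} of two paths of length $N$ is
\[
R=R_N(\sigma,\tilde\sigma)\coloneqq\frac1N\sum_{n=1}^N\1\{\sigma_n=\tilde\sigma_n\}.
\]
Throughout the paper, the covariance function is an entire function
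\begin{equation}\label{eq:A}
A(x)=\sum_{k\ge1}a_kx^k,\qquad a_k\ge0,\qquad A(1)=1 .
\end{equation}
We call $A$ \emph{nonlinear} if $a_1<1$, and \emph{generic} if $\sum_{k:a_k>0}1/k=\infty$. We set $\theta(x)\coloneqq xA'(x)-A(x)$. The \emph{CREM on $\Z^d$} is the centered Gaussian process $H_N^A$ with
\[
\E\big[H_N^A(\sigma)H_N^A(\tilde\sigma)\big]=NA\big(R_N(\sigma,\tilde\sigma)\big).
\]
It exists because $R_N$, and hence each of its powers, is a positive semidefinite kernel.

We use the enrichment of \cite{AHK}. Let $Q$ be the set of right-continuous increasing maps $\q\colon[0,1)\to\R_{\ge0}$, where increasing is meant in the weak sense, and let $Q_1\coloneqq Q\cap L_1$. Consider a step path $\q=\sum_{k=0}^Mq_k\1_{[\zeta_k,\zeta_{k+1})}\in Q$ with $0=\zeta_0<\dots<\zeta_{M+1}=1$, and set $q_{-1}=0$. Let $(v_\alpha)_{\alpha\in\N^M}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_M$; see \cite[Section~5.6]{DM}. We write $\alpha|_k$ for the ancestor of $\alpha$ at depth $k$, and $\alpha\wedge\tilde\alpha$ for the depth of the last common ancestor. With i.i.d.\ standard Gaussian variables $z_\gamma(n,x)$, put
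\[
Y_\q(\sigma,\alpha)\coloneqq\sum_{n=1}^N\sum_{k=0}^M(q_k-q_{k-1})^{1/2}z_{\alpha|_k}(n,\sigma_n).
\]
Taking $H_N^A$, $Y_\q$ and $(v_\alpha)$ independent, the \emph{enriched free energy} is
\begin{equation}\label{eq:FN}
F_N(t,\q)\coloneqq-\frac1N\E\ln\sum_{\alpha\in\N^M}v_\alpha\int\exp\Big(\sqrt{2t}\,H_N^A(\sigma)-Nt+\sqrt2\,Y_\q(\sigma,\alpha)-Nq_M\Big)\dd P(\sigma).
\end{equation}
It extends to $\q\in Q_1$ by continuity; see Section~\ref{sec:derivatives}. We write $\Psi_N\coloneqq F_N(0,\cdot)$. The bracket $\ga{\cdot}$ is the average over independent samples $(\sigma,\alpha)$ and $(\tilde\sigma,\tilde\alpha)$ from the Gibbs measure in \eqref{eq:FN}. The inverse temperature is $\sqrt{2t}$, and the annealed value of \eqref{eq:FN} is $0$.

\begin{theorem}\label{thm:FE}
Let $d\ge1$. The limit $\Psi(\q)\coloneqq\lim_{N\uparrow\infty}\Psi_N(\q)$ exists for every $\q\in Q_1$. For all $t\ge0$ and $\q\in Q_1$,
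\begin{equation}\label{eq:HL}
f(t,\q)\coloneqq\lim_{N\uparrow\infty}F_N(t,\q)=\max_{\pp\in Q,\ \pp\le1}\Big\{\Psi\big(\q+tA'(\pp)\big)-t\int_0^1\theta(\pp(u))\dd u\Big\}.
\end{equation}
\end{theorem}

Let $A$ be nonlinear and $t>0$. A \emph{Parisi measure} is the image of the Lebesgue measure on $[0,1)$ under a maximizer $\pp$ of \eqref{eq:HL} with $\q=0$. It has the usual meaning.

\begin{proposition}\label{prop:overlap}
Let $d\geq 1$, $t>0$ and $\q=0$, let $A$ be nonlinear, and let $\mu$ be a Parisi measure. Then $\E\ga{R^k}\to\int x^k\dd\mu(x)$ for every $k$ with $a_k>0$. If $A$ is generic, then $\mu$ is unique, and the law of $R$ under $\E\ga{\cdot}$ converges weakly to $\mu$.
\end{proposition}

Our two main results describe the Parisi measures near zero.

\begin{theorem}\label{thm:zero}
Let $d\ge1$ and $t>0$, and let $A$ be nonlinear. The support of every Parisi measure contains $0$. If $f(t,0)=0$, then $\delta_0$ is the only Parisi measure. If $f(t,0)>0$, then no Parisi measure is a Dirac mass.
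\end{theorem}

\begin{theorem}\label{thm:inf}
Let $d=1$, and let $A$ be nonlinear with $A'(0)>0$. For every $t>0$, every Parisi measure $\mu$ satisfies
\[
\mu(\{0\})=0\qquad\text{and}\qquad\mu\big((0,\eps)\big)>0\quad\text{for all }\eps>0 .
\]
In particular, the support of $\mu$ is infinite.
\end{theorem}

For example, $A(x)=(1-\eps)x+\eps(e^x-1)/(e-1)$ is generic for every $\eps\in(0,1]$. With this choice, both theorems are statements about the limiting law of the overlap.

\begin{remark}\label{rem:tree}
Every $A$ as in \eqref{eq:A} lies in the weak correlation regime. On the binary tree, and with our normalization, the results of \cite{AHK} give
\[
\Psi_{\mathrm{tree}}(\q)=\int_0^1\Big(\q(u)-\frac{\ln2}{u^2}\Big)_+\dd u,\qquad f_{\mathrm{tree}}(t,0)=\big(\sqrt t-\sqrt{\ln2}\big)_+^2 .
\]
The limiting overlap there takes only the values $0$ and $1$ \cite{BK}. On $\Z$, the free energy does depend on $A$; see Remark~\ref{rem:nonuniv}.
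\end{remark}

\begin{remark}\label{rem:dim}
For a constant path $\q\equiv s$, the number $\Psi(s)$ is the difference between the annealed and quenched free energies of the directed polymer at inverse temperature $\sqrt{2s}$. It is positive exactly when $\sqrt{2s}>\beta_c(d)$, where $\beta_c(1)=\beta_c(2)=0$ \cite{CV,Lac} and $\beta_c(d)>0$ for $d\ge3$ \cite{Com}. Since $\Psi$ is increasing, \eqref{eq:HL} gives
\[
\Psi(tA'(0))\le f(t,0)\le\Psi(tA'(1)).
\]
By Theorem~\ref{thm:zero}, a nonlinear $A$ breaks replica symmetry whenever $\sqrt{2tA'(0)}>\beta_c(d)$. If $A'(0)>0$, this covers all temperatures for $d=2$ as well. For $d\ge3$ and small $t$, the Parisi measure is $\delta_0$, so Theorem~\ref{thm:inf} fails in these dimensions.
\end{remark}

\subsection{Previous Works}\label{sec:previous}

The free energy and the overlap distribution of the CREM on the tree were found in \cite{BK}. There, infinitely many levels of replica symmetry breaking occur only if they are built into the concave hull of $A$. The enriched model of \cite{AHK} follows the approach of Mourrat \cite{Mou,DM}, and \eqref{eq:HL} is the Hopf--Lax formula associated with the equation $\partial_tf=\int_0^1A(\nabla_\q f)$ considered in \cite{AHK}. For product reference measures, the free energy of vector spin glasses is known for convex interactions \cite{PanV,CM}, and non-convex interactions were treated recently in \cite{CIM,CHI}. We deduce Theorem~\ref{thm:FE} from \cite{CM} and Guerra's interpolation \cite{Gue} by cutting the path into blocks. This part of the paper is short, and Proposition~\ref{prop:overlap} is a version of the differentiability argument of \cite{Tal,Pan}.

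Finding the shape of a Parisi measure is usually a separate and harder problem. Its optimality conditions, which include the stability condition of de Almeida and Thouless \cite{AT}, are developed in \cite{Tal,AC}. For Ising spins without external field, the support contains zero \cite{AC}, and it is infinite at zero temperature \cite{ACZ}. These proofs analyze a scalar equation with an explicit terminal condition. Here $\Psi$ is not explicit, since it contains the free energy of the directed polymer as a special case. Moreover, for Ising spins a linear term in $A$ is a random external field, which keeps the support away from zero. Theorem~\ref{thm:zero} shows that on paths it never does.

We are not aware of earlier work on the lattice model with nonlinear $A$. For linear $A$, we refer to \cite{Com} for background and to \cite{BC,FPO} for results on the path overlap. Parisi \cite{Par} and M\'ezard \cite{Mez} argued that the polymer in $d=1$ breaks replica symmetry only weakly: very different paths have nearly the same free energy, although the overlap concentrates. Theorem~\ref{thm:inf} shows what becomes of this near degeneracy under a weak mean-field perturbation, a way of probing finite-dimensional systems proposed in \cite{FMPP}. Replica symmetry breaking is also known for elastic manifolds whose transverse dimension tends to infinity \cite{MP,BAK}. In our setting $d$ is fixed.

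Three ideas in our proofs come from the theory of polymers and percolation. Averaging over translations before applying hypercontractivity is due to Benjamini, Kalai and Schramm \cite{BKS}; see \cite{AZ} for polymers and \cite{Cha} for the link with chaos. Testing the environment against a tube around the path is inspired by Lacoin's change of measure \cite{Lac}. Deleting a time step in order to bound the overlap from below appears in \cite{FPO}. The difficulty here is to obtain estimates that hold uniformly over the unknown cascade.

\subsection{Outline of the Paper}\label{sec:outline}

Section~\ref{sec:properties} collects properties of the free energy, and Section~\ref{sec:FE} proves Theorem~\ref{thm:FE}. The remaining arguments take place in the enriched polymer of a large finite length $L$. Its environment is revealed gradually, with a variance parameter $s$. Two paths that share the environment up to level $s$ have mean overlap $\Gamma(s)$, and $\chi(s)=\Gamma'(s)/2$ plays the role of a spin glass susceptibility.

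In Section~\ref{sec:parisi}, we prove Proposition~\ref{prop:overlap} and show that optimality bounds $\chi$ at every point of the support where the overlap is not small. In Section~\ref{sec:zero}, we show that $\chi$ is large at every level where the overlap is not small and the mass of the lower levels is small. The reason is that the environment in a time slab can be translated at a bounded cost. Applied at the bottom of the support, these two facts give Theorem~\ref{thm:zero}.

In Section~\ref{sec:inf}, we take $d=1$. We show that the linear part of the environment keeps two paths within a bounded distance most of the time, whatever the cascade. A set of lowest levels with positive mass therefore has positive overlap, which proves Theorem~\ref{thm:inf}. Section~\ref{sec:outlook} lists what remains open.

\section{Properties of the Free Energy}\label{sec:properties}

\subsection{Derivatives of the Free Energy}\label{sec:derivatives}

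For step paths, Gaussian integration by parts gives, as in \cite[Section~2.2]{AHK},
\begin{equation}\label{eq:deriv}
\partial_tF_N=\E\ga{A(R)},\qquad\partial_{q_k}F_N=\E\bga{R\,\1\{\alpha\wedge\tilde\alpha=k\}} .
\end{equation}
The invariance property of the cascade \cite[Chapter~2]{Pan} gives
\begin{equation}\label{eq:inv}
\E\bga{\1\{\alpha\wedge\tilde\alpha=k\}}=\zeta_{k+1}-\zeta_k .
\end{equation}
Hence $F_N(t,\cdot)$ is increasing and $1$-Lipschitz for $\|\cdot\|_1$, and it extends to $Q_1$. The same holds if $P$ is restricted to a set of paths. Jensen's inequality gives $F_N\ge0$. Applied only to the variables $z_\gamma(N+1,\cdot)$, it gives
\begin{equation}\label{eq:mono}
N\Psi_N(\q)\le(N+1)\Psi_{N+1}(\q).
\end{equation}
For a function $\xi$ on $[0,1]$, we write $\xi^*(s)\coloneqq\max_{x\in[0,1]}(sx-\xi(x))$.

\begin{lemma}\label{lem:guerra}
For $t\ge0$ and $\q,\q'\in Q_1$, we have $F_N(t,\q)\ge\Psi_N(\q+\q')-\int_0^1(tA)^*(\q'(u))\dd u$.
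\end{lemma}

\begin{proof}
By continuity, we may take step paths with the same $\zeta_k$. By \eqref{eq:deriv} and \eqref{eq:inv},
\[
\frac{\mathrm d}{\mathrm d\lambda}F_N\big((1-\lambda)t,\q+\lambda\q'\big)=\E\bga{q'_{\alpha\wedge\tilde\alpha}R-tA(R)}\le\int_0^1(tA)^*(\q'(u))\dd u .
\]
Integrate over $\lambda\in[0,1]$.
\end{proof}

\subsection{Recursive Formula}\label{sec:recursive}

Fix $L\in\N$ and $T>0$. We identify a path $\q\le T$ with the image $\rho$ of the Lebesgue measure under $\q$, which is a probability measure on $[0,T]$. We write $\Psi_L(\rho)=\Psi_L(\q)$ and $\zeta(s)\coloneqq\rho([0,s])$. For a field $h$ indexed by the sites $v=(n,x)\in\{1,\dots,L\}\times\Z^d$, let
\[
\phi_L(h)\coloneqq\ln\int\exp\Big(\sum_{n=1}^Lh(n,\sigma_n)\Big)\dd P(\sigma).
\]
All functions of $h$ below depend on finitely many coordinates.

Suppose first that $\rho$ has finite support. Put $\Phi(T,\cdot)\coloneqq\phi_L-LT$. If $\zeta$ is constant on $[r,r')$, define
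\begin{equation}\label{eq:rec}
\Phi(r,h)\coloneqq\frac1{\zeta(r)}\ln\E\exp\Big(\zeta(r)\,\Phi\big(r',h+\sqrt{2(r'-r)}\,z\big)\Big),
\end{equation}
where $z$ is a standard Gaussian field. The right-hand side is a plain expectation if $\zeta(r)=0$. Thus $\Phi$ solves the Parisi equation $\partial_s\Phi+\Delta\Phi+\zeta|\nabla\Phi|^2=0$. The recursive formula for cascades \cite[Theorem~5.25]{DM} states that
\begin{equation}\label{eq:PsiPhi}
L\Psi_L(\rho)=-\Phi(0,0).
\end{equation}
The recursion \eqref{eq:rec} can be run from other terminal conditions. It is monotone, it commutes with adding constants and with permuting the sites, and it is additive on functions of disjoint sets of sites.

For a set $I$ of times, $\nabla_I$ denotes the gradient in the sites $(n,x)$ with $n\in I$. The norm of a matrix is the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:bounds}
For each $n$, the vector $(\partial_{(n,x)}\Phi)_x$ is a probability vector. Moreover, $|\nabla_I\Phi|^2\le|I|$ and $\|\nabla_I^2\Phi\|\le|I|$.
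\end{lemma}

\begin{proof}
One step of \eqref{eq:rec} replaces the gradient by its average under a tilted Gaussian measure. This proves the first two claims. It replaces the Hessian by its average plus $\zeta(r)$ times the covariance of the gradient. Since $0\le\zeta(r)\le1$, it preserves convexity and the inequality $\partial_v^2\Phi+(\partial_v\Phi)^2\le\partial_v\Phi$, both of which hold for $\phi_L$. Hence $\|\nabla_I^2\Phi\|\le\tr\nabla_I^2\Phi\le|I|$.
\end{proof}

We use the standard regularity theory of the Parisi equation; see \cite{AC,JT}, and \cite{Che} for vector spins. For fixed $L$ and $T$, the map $\rho\mapsto\Phi$ extends to all probability measures on $[0,T]$. For $j\ge1$, the derivative $\nabla^j\Phi$ is continuous in $(s,h)$ and bounded uniformly in $(\rho,s,h)$. If $\Phi'$ and $\zeta'$ correspond to another measure $\rho'$, then for $j\ge0$,
\begin{equation}\label{eq:reg}
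\sup_{s,h}|\nabla^j\Phi'-\nabla^j\Phi|\le C_{j,L,T}\|\zeta'-\zeta\|_{L_1[0,T]} .
\end{equation}
Let $W$ be a field of independent Brownian motions, and let $X$ solve
\[
\mathrm dX_s=2\zeta(s)\nabla\Phi(s,X_s)\dd s+\sqrt2\dd W_s,\qquad X_0=0 .
\]
The two quantities that drive our proofs are
\begin{equation}\label{eq:Gamma}
\Gamma(s)\coloneqq\frac1L\E|\nabla\Phi(s,X_s)|^2,\qquad\chi(s)\coloneqq\frac1L\E\|\nabla^2\Phi(s,X_s)\|^2 .
\end{equation}
They depend on $L$ and $\rho$. For fixed $L$, they are continuous in $s$ and in $\rho$.

\begin{lemma}\label{lem:Gamma}
We have $\Gamma'=2\chi$ and $\Gamma<1$ on $[0,T]$. For fixed $L$ and $T$,
\begin{equation}\label{eq:variation}
\Psi_L(\rho')-\Psi_L(\rho)=\int\Big(\int_0^r\Gamma(s)\dd s\Big)(\rho'-\rho)(\mathrm dr)+O\big(\|\zeta'-\zeta\|_1^2\big).
\end{equation}
If $\rho$ has atoms $0<q_0<\dots<q_M$ and no other mass, then under the Gibbs measure defining $\Psi_L(\rho)$,
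\begin{equation}\label{eq:GammaR}
\Gamma(s)\ge\E\bga{R\,\1\{q_{\alpha\wedge\tilde\alpha}\le s\}} .
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, $\mathrm d\nabla\Phi(s,X_s)=\sqrt2\,\nabla^2\Phi(s,X_s)\dd W_s$, so $\Gamma'=2\chi$. Thus $\Gamma\le\Gamma(T)$. We have $\Gamma(T)<1$ because each time slice of $\nabla\phi_L$ has at least two positive entries. For $u=\Phi'-\Phi$, subtracting the two Parisi equations and using It\^o's formula gives
\[
u(0,0)=\E\int_0^T\big(\zeta|\nabla u|^2+(\zeta'-\zeta)|\nabla\Phi'|^2\big)(s,X_s)\dd s .
\]
By \eqref{eq:reg}, this equals $L\int_0^T(\zeta'-\zeta)\Gamma\dd s+O(\|\zeta'-\zeta\|_1^2)$. Now \eqref{eq:variation} follows from \eqref{eq:PsiPhi} and Fubini's theorem. Moving one atom in \eqref{eq:variation} and comparing with \eqref{eq:deriv} yields $\E\ga{R\,\1\{\alpha\wedge\tilde\alpha=k\}}=(\zeta_{k+1}-\zeta_k)\Gamma(q_k)$. Since $\Gamma$ is increasing, \eqref{eq:GammaR} follows.
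\end{proof}

\section{Proof of Theorem~\ref{thm:FE}}\label{sec:FE}

We first show that pinning the endpoint does not change the initial condition. For a site $x$ that the walk can reach at time $L$, define $\Psi_L^x$ as $\Psi_L$, with the integral restricted to $\{\sigma_L=x\}$ and not renormalized.

\begin{lemma}\label{lem:Psi}
The functions $\Psi_L$ and $\Psi_{2L}^0$ converge to the same limit $\Psi$ as $L\to\infty$, uniformly on compact subsets of $Q_1$.
\end{lemma}

\begin{proof}
All these functions are $1$-Lipschitz, so it suffices to treat step paths with $q_0=0$ and $M\ge1$, which are dense. Forcing the path through $x$ at time $L$, and using the additivity of the recursion, we get
\[
(L+L')\Psi_{L+L'}^{x+x'}\le L\Psi_L^x+L'\Psi_{L'}^{x'} .
\]
Hence $\Psi_{2L}^0$ converges to $\Psi\coloneqq\inf_L\Psi_{2L}^0\geq 0$. By symmetry $\Psi_L^{-x}=\Psi_L^x$, so $\Psi\le\Psi_{2L}^0\le\Psi_L^x$ for all $x$.

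If $g\le\frac1{\zeta_{k+1}}\ln\sum_xe^{\zeta_{k+1}g_x}$ and $k\geq 1$, then the same inequality holds with $\zeta_k$ in place of $\zeta_{k+1}$. It is then preserved when the step of \eqref{eq:rec} with exponent $\zeta_k$ is applied to $g$ and to each $g_x$. Descending from $k=M$ to $k=1$ gives $e^{-\zeta_1L\Psi_L}\le\sum_xe^{-\zeta_1L\Psi_L^x}$. Therefore
\[
\Psi_L\ge\Psi-\frac{d\ln(2L+1)}{\zeta_1L}.
\]
Conversely, $\Psi_{2L}\le\Psi_{2L}^0$, and odd lengths are handled by \eqref{eq:mono}.
\end{proof}

We recall the result on vector spins that we need. Let $P_1$ be a probability measure on the unit ball of $\R^D$. Let $H_n$ be a centered Gaussian field on $\R^{D\times n}$ with covariance $n\xi(\tau\tilde\tau^{\mathsf T}/n)$, where $\xi$ is an absolutely convergent power series on $\R^{D\times D}$ with $\xi(0)=0$. For an increasing step path $\mathbf q$ of positive semidefinite matrices, let $Y_{\mathbf q}$ have covariance $\mathbf q_{\alpha\wedge\tilde\alpha}\cdot\tau\tilde\tau^{\mathsf T}$, and put
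\[
\overline F_n(t,\mathbf q)\coloneqq-\frac1n\E\ln\sum_\alpha v_\alpha\int e^{\sqrt{2t}H_n(\tau)-nt\xi(\tau\tau^{\mathsf T}/n)+\sqrt2Y_{\mathbf q}(\tau,\alpha)-\mathbf q_M\cdot\tau\tau^{\mathsf T}}\dd P_1^{\otimes n}(\tau).
\]
Let $\psi$ be the continuous extension of $\overline F_1(0,\cdot)$.

\begin{proposition}[{\cite[Theorems~1.1 and~1.2]{CM}}]\label{prop:CM}
Suppose that $\xi$ is convex on the cone of positive semidefinite matrices. For every $t\geq 0$ and $\mathbf q$ as above, there is a bounded increasing path $\mathbf p$ in this cone such that
\[
\lim_{n\uparrow\infty}\overline F_n(t,\mathbf q)=\psi\big(\mathbf q+t\nabla\xi(\mathbf p)\big)-t\int_0^1\big(\mathbf p\cdot\nabla\xi(\mathbf p)-\xi(\mathbf p)\big)\dd u .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:FE}]
The set $\{\pp\in Q:\pp\le1\}$ is compact in $L_1$, so the maximum in \eqref{eq:HL} is attained. By the Lipschitz bounds, we may assume that $\q$ is a step path. Since $A$ is convex, $(tA)^*(tA'(x))=t\theta(x)$ for $x\in[0,1]$. Lemmas~\ref{lem:guerra} and~\ref{lem:Psi} then show that $\liminf F_N(t,\q)$ is at least the right-hand side of \eqref{eq:HL}.

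For the converse, fix an even $L$, take $N=nL$, and keep only the paths that are at the origin at all multiples of $L$. This increases $F_N$. Such a path consists of $n$ independent bridges. Encode each bridge by $L^{-1/2}$ times the indicator of the sites that it visits. This is a unit vector in a space $\R^D$, with $D$ depending only on $L$ and $d$. The overlap of two paths becomes $\tr(\tau\tilde\tau^{\mathsf T})/n$. With $\xi(a)=LA(\tr a)$, we thus have
\[
F_{nL}(t,\q)\le\frac1L\big(\overline F_n(t,L\q\,\mathrm{Id})-\ln P(\sigma_L=0)\big),\qquad
\Psi_L^0(\q)=\frac1L\big(\psi(L\q\,\mathrm{Id})-\ln P(\sigma_L=0)\big).
\]
The function $\xi$ is convex on the cone, and $\nabla\xi(a)=LA'(\tr a)\,\mathrm{Id}$. Proposition~\ref{prop:CM} gives, with $\pp=\tr\mathbf p$,
\[
\limsup_{n\uparrow\infty}F_{nL}(t,\q)\le\Psi_L^0\big(\q+tA'(\pp)\big)-t\int_0^1\theta(\pp(u))\dd u .
\]
Replacing $\pp$ by $\min(\pp,1)$ does not decrease the right-hand side, because $\Psi_L^0$ is $1$-Lipschitz and $\theta(x)-\theta(1)\ge A'(x)-A'(1)$ for $x\ge1$.

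If $nL\le N<(n+1)L$, the covariances of the Hamiltonians of lengths $N$ and $nL$ differ by $O(L)$. Gaussian interpolation gives $|NF_N-nLF_{nL}|=O(L)$, so the bound holds along all $N$. We conclude by letting $L\to\infty$ and using Lemma~\ref{lem:Psi}.
\end{proof}

\section{Properties of the Parisi Measures}\label{sec:parisi}

From now on, $t>0$ and $A$ is nonlinear. In particular, $A$ is strictly convex on $[0,1]$.

\subsection{Proof of Proposition~\ref{prop:overlap}}

Let $\pp$ be the maximizer that corresponds to $\mu$, and put $\q'=tA'(\pp)$. Let $a_k>0$ and $\beta_0=\sqrt{ta_k}$. For $\beta>0$, set $\xi_\beta(x)=tA(x)+(\beta^2-\beta_0^2)x^k$. Define $g_N(\beta)=\frac1N\E\ln\int e^{\sqrt2H}\dd P$, where $H$ has covariance $N\xi_\beta(R)$. The function $g_N$ is convex, and $g_N'(\beta_0)=2\beta_0(1-\E\ga{R^k})$. By Lemma~\ref{lem:guerra},
\[
\limsup_{N\uparrow\infty}g_N(\beta)\le g(\beta)\coloneqq\xi_\beta(1)-\Psi(\q')+\int_0^1\xi_\beta^*(\q'(u))\dd u .
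\]
By Theorem~\ref{thm:FE}, $g_N(\beta_0)\to g(\beta_0)$. The maximum that defines $\xi_{\beta_0}^*(\q'(u))$ is attained only at $\pp(u)$. By the envelope theorem and dominated convergence, $g$ is differentiable at $\beta_0$, with $g'(\beta_0)=2\beta_0(1-\int x^k\dd\mu)$. Bounding $g_N'(\beta_0)$ by the difference quotients on either side gives $g_N'(\beta_0)\to g'(\beta_0)$, which is the first claim. The second follows from the M\"untz--Sz\'asz theorem. \qed

\begin{remark}\label{rem:nonuniv}
Let $F_N^\lambda$ be the free energy with covariance function $(1-\lambda)A(x)+\lambda x$. The same use of Lemma~\ref{lem:guerra} gives
\[
\liminf_{N\uparrow\infty}F_N^\lambda(t,0)\ge f(t,0)+\lambda t\int(x-A(x))\dd\mu(x)+o(\lambda).
\]
Moreover, $\partial_\lambda F_N^\lambda=t\E\ga{R-A(R)}\ge0$. Under the assumptions of Theorem~\ref{thm:inf}, the integral is positive. Hence $f(t,0)$ is strictly smaller than the value $\Psi(t)$ of the linear model, for every $t>0$.
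\end{remark}

\subsection{Optimality Conditions}

Set $s_-\coloneqq tA'(0)$ and $T\coloneqq tA'(1)$. The map $x\mapsto tA'(x)$ is an increasing bijection from $[0,1]$ to $[s_-,T]$. Denote its inverse by $x(s)$, and let $c(s)\coloneqq(tA)^*(s)=t\theta(x(s))$. Then $c$ is $C^1$ on $[s_-,T]$ and smooth on $(s_-,T]$, with
\[
c'(s)=x(s),\qquad c(s_-)=c'(s_-)=0,\qquad c'(T)=1 .
\]
Under this change of variables, the Parisi measures become the maximizers of $\Psi(\rho)-\int c\dd\rho$ over probability measures on $[s_-,T]$.

We do not know that $\Psi$ is differentiable, so we work at finite length. Since the maximizer may not be unique, we add a perturbation $\varphi$ that keeps the relevant feature of a given one.

\begin{lemma}\label{lem:opt}
Let $\rho_*$ maximize $\Psi(\rho)-\int c\dd\rho$, let $\varphi\in C^2([s_-,T])$, and put $c_\varphi=c+\varphi$. For each $L$, let $\rho_L$ maximize $\Psi_L(\rho)-\int c_\varphi\dd\rho$ over probability measures on $[s_-,T]$. Then
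\begin{equation}\label{eq:select}
\limsup_{L\uparrow\infty}\int\varphi\dd\rho_L\le\int\varphi\dd\rho_* .
\end{equation}
For $s\in\supp\rho_L$, the functions \eqref{eq:Gamma} associated with $L$ and $\rho_L$ satisfy
\begin{enumerate}
\item[(i)] $\Gamma(s)\le c_\varphi'(s)$ if $s<T$;
\item[(ii)] $\Gamma(s)\ge c_\varphi'(s)$ if $s>s_-$;
\item[(iii)] $2\chi(s)\le c_\varphi''(s)$ if $s_-<s<T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measures $\rho_L$ exist by compactness. Testing the optimality of $\rho_L$ against $\rho_*$, and that of $\rho_*$ against $\rho_L$, gives $\int\varphi\dd\rho_L\le\int\varphi\dd\rho_*+2\sup_\rho|\Psi_L(\rho)-\Psi(\rho)|$. So \eqref{eq:select} follows from Lemma~\ref{lem:Psi}.

Let $G(r)=\int_0^r\Gamma(s)\dd s-c_\varphi(r)$. Applying \eqref{eq:variation} to $(1-\eps)\rho_L+\eps\delta_r$ and letting $\eps\downarrow0$, we find $G(r)\le\int G\dd\rho_L$ for all $r\in[s_-,T]$. Thus every point of $\supp\rho_L$ maximizes $G$ on $[s_-,T]$. Since $\Gamma'=2\chi$, the three claims are the first and second order conditions at such a point.
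\end{proof}

\section{Proof of Theorem~\ref{thm:zero}}\label{sec:zero}

The central estimate of this section concerns the enriched polymer only. It says that a positive overlap forces a large susceptibility at any level with little mass below it. No assumption is made on the higher levels.

\begin{proposition}\label{prop:chaos}
Let $d\ge1$, $0<s_0\le T$ and $\eps>0$. There exist $\eta>0$ and $L_0$ such that the following holds for all $L\ge L_0$ and all probability measures $\rho$ on $[0,T]$. If $s\in[s_0,T]$ and $\rho([0,s))\le\eta$, then
\[
\Gamma(s)\le\eps\big(1+\chi(s)\big).
\]
\end{proposition}

We also need a fact about constant paths, that is, about the directed polymer itself.

\begin{lemma}\label{lem:polymer}
Let $s\ge0$. If $\Psi(s+\eps)-\Psi(s)=o(\eps)$ as $\eps\downarrow0$, then $\Psi(s)=0$.
\end{lemma}

The proofs are given in Sections~\ref{sec:chaos} and~\ref{sec:polymer}.

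\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Let $\rho_*$ correspond to a Parisi measure, and suppose that $s_*\coloneqq\min\supp\rho_*>s_-$. We apply Lemma~\ref{lem:opt} with $\varphi(s)=(s_*-s)_+^3$. On $[s_*,T]$ we have $c_\varphi'\geq x(s_*)>0$. Hence there are $s_0\in(s_-,s_*)$ and $\gamma,C>0$ with $c_\varphi'\ge\gamma$ and $c_\varphi''\le C$ on $[s_0,T]$.

Since $\int\varphi\dd\rho_*=0$, \eqref{eq:select} gives $\rho_L([0,s_0))\to0$. For large $L$, let $s_L$ be the smallest point of $\supp\rho_L\cap[s_0,T]$. Then $\rho_L([0,s_L))\to0$ as well. We have $s_L<T$ by (ii), because $\Gamma(T)<1=c_\varphi'(T)$. So (ii) and (iii) give $\Gamma(s_L)\ge\gamma$ and $\chi(s_L)\le C$. This contradicts Proposition~\ref{prop:chaos} with $\eps<\gamma/(1+C)$. Hence $s_*=s_-$, which means that $0$ is in the support of the Parisi measure.

A Parisi measure that is a Dirac mass must therefore be $\delta_0$. In that case $f(t,0)=\Psi(s_-)$, and comparison with constant paths gives $0\le\Psi(s_-+\eps)-\Psi(s_-)\le c(s_-+\eps)=o(\eps)$. Lemma~\ref{lem:polymer} yields $f(t,0)=0$.

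Conversely, suppose that $f(t,0)=0$. Since $\Psi(s_-)\ge0$, the measure $\delta_0$ is a Parisi measure. By Proposition~\ref{prop:overlap}, all Parisi measures have the same $k$-th moment when $a_k>0$, so there is no other one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chaos}}\label{sec:chaos}

We begin with a Gaussian inequality.

\begin{lemma}\label{lem:hermite}
Let $g$ and $\bar g$ be smooth functions, with bounded derivatives, of finitely many independent centered Gaussian variables of variance $2s$. Suppose that $0\le\partial_v\bar g\le1$ and $\E\partial_v\bar g\le1/w$ for all $v$, and that $\sum_v\partial_v\bar g\le\ell$. Then for every integer $K\geq 1$,
\[
\E|\nabla g|^2\le\frac{2s}K\E\|\nabla^2g\|^2+2^{K+1}w^{-1/3}\ell+\frac Ks\E(g-\bar g)^2 .
\]
\end{lemma}

\begin{proof}
Let $g_j$ be the Hermite component of $g$ of degree $j$, and let $\Pi$ be the projection on the degrees at most $K$. We have $2s\,\E|\nabla g|^2=\sum_jj\|g_j\|_2^2$ and $(2s)^2\E\|\nabla^2g\|^2=\sum_jj(j-1)\|g_j\|_2^2$. The degrees $j>K$ thus contribute at most $\frac{2s}K\E\|\nabla^2g\|^2$ to $\E|\nabla g|^2$. The other degrees contribute
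\[
\E|\nabla\Pi g|^2\le2\E|\nabla\Pi\bar g|^2+\frac Ks\E(g-\bar g)^2 .
\]
Hypercontractivity states that $\sum_j2^{-j}\|u_j\|_2^2\le\|u\|_{3/2}^2$ for every $u$. Hence
\[
\E(\partial_v\Pi\bar g)^2\le2^K\|\partial_v\bar g\|_{3/2}^2\le2^K(\E\partial_v\bar g)^{4/3}\le2^Kw^{-1/3}\,\E\partial_v\bar g .
\]
Summing over $v$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
Rounding the mass of $\rho$ upward to a fine grid does not increase $\rho([0,s))$. By continuity at fixed $L$, we may thus assume that $\rho$ has finite support. Let $K,w,\ell$ be positive integers, and consider a slab of times $I=\{a+1,\dots,a+\ell\}\subseteq\{1,\dots,L\}$. Below, $C$ depends only on $d$ and $T$.

\emph{Step 1: The field in a slab is almost Gaussian.} Let $0=r_0<\dots<r_J=s$ contain all atoms of $\rho$ in $[0,s)$, and let $B=\sqrt2\,W$. By \eqref{eq:rec}, the transition of $X$ from $r_j$ to $r_{j+1}$ is that of $B$, tilted by $\exp(\zeta(r_j)(\Phi(r_{j+1},B_{r_{j+1}})-\Phi(r_j,B_{r_j})))$. Summing by parts, the law of $(X_{r_j})_j$ has density $e^U$ with respect to that of $(B_{r_j})_j$, where
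\[
U=\rho([0,s))\,\Phi(s,B_s)-\int_{[0,s)}\Phi(r,B_r)\,\rho(\mathrm dr).
\]
Write $\E^*[\,\cdot\,]=\E[e^U\cdot\,]$. Let $\E_I$ and $\Var_I$ denote the Gaussian mean and variance in the coordinates of $B$ that belong to the slab, with all other coordinates fixed.

By Lemma~\ref{lem:bounds}, each $\Phi(r_j,B_{r_j})$ is a $\sqrt{2T\ell}$-Lipschitz function of the normalized increments of $B$ in the slab. So $U$ is $2\eta\sqrt{2T\ell}$-Lipschitz in these variables. Jensen's inequality and Gaussian concentration give
\[
\Var_I\Big(\frac{e^U}{\E_Ie^U}\Big)\le\E_Ie^{2(U-\E_IU)}-1\le e^{16\eta^2T\ell}-1\eqqcolon\delta^2 .
\]
By the Cauchy--Schwarz inequality, every function $V$ of $B_s$ then satisfies
\begin{equation}\label{eq:change}
\big|\E^*V-\E^*\E_IV\big|\le\delta\,\sup(\Var_IV)^{1/2},
\end{equation}
where the supremum is over the field outside the slab.

\emph{Step 2: Translating the slab is cheap.} Let $\mathcal Z=\{2je_1:0\le j<w\}$. For $y\in\mathcal Z$, define $(\tau_yh)(n,x)=h(n,x+y)$ if $n\in I$, and $(\tau_yh)(n,x)=h(n,x)$ otherwise.

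A nearest-neighbor path may have no room to follow such a translation, so we lengthen it. Insert $2w$ additional steps just before the slab and $2w$ just after it, with zero field at the added times. Let $\hat\phi(h)$ be the logarithm of the partition function of this walk of length $L+4w$. Prescribe the added increments so that the first group sums to $y$ and the second to $-y$. This shows that
\[
\hat\phi(h)\ge\phi_L(\tau_yh)-4w\ln(2d),\qquad y\in\mathcal Z .
\]
Let $\hat\Phi$ be obtained from $\hat\phi-LT$ by the recursion \eqref{eq:rec}, and put
\[
g=\Phi(s,\cdot),\qquad\bar g=\frac1w\sum_{y\in\mathcal Z}g\circ\tau_y,\qquad D=\hat\Phi(s,\cdot)-g+4w\ln(2d).
\]
The recursion is monotone and commutes with $\tau_y$. Hence $D\ge g\circ\tau_y-g$ for all $y\in\mathcal Z$, and since $0\in\mathcal Z$,
\begin{equation}\label{eq:D}
D\ge(\bar g-g)_+ .
\end{equation}

We now bound the mean of $D$. Like $\Phi(0,0)$, the number $\hat\Phi(0,0)$ is the expected logarithm of a sum over the cascade. Switching on the centered fields $z_\gamma$ at the added times can only increase this expectation, by convexity. Together with \eqref{eq:mono} and \eqref{eq:PsiPhi}, this gives
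\[
\hat\Phi(0,0)\le-(L+4w)\Psi_{L+4w}(\rho)+4wT\le\Phi(0,0)+4wT .
\]
By \eqref{eq:rec} and Jensen's inequality, $(\hat\Phi-\Phi)(r_j,X_{r_j})$ is a supermartingale in $j$. Hence $\E D(X_s)\le Cw$.

From here on, $g$, $\bar g$ and $D$ are evaluated at $B_s$. The gradient bound of Lemma~\ref{lem:bounds} also holds for $\hat\Phi$, with the same proof. So $\Var_ID\le8T\ell$ by the Gaussian Poincar\'e inequality, and \eqref{eq:change} gives $\E^*\E_ID\le C(w+\delta\sqrt\ell)$. Translation invariance gives $\E_I(\bar g-g)=0$, so \eqref{eq:D} implies $\E_I|\bar g-g|\le2\E_ID$. Gaussian concentration gives $\E_I(\bar g-g)^4\le C\ell^2$. Using $\E_IV^2\le(\E_I|V|)^{2/3}(\E_IV^4)^{1/3}$ and then Jensen's inequality, we obtain
\begin{equation}\label{eq:L2}
\E^*\E_I(g-\bar g)^2\le C\ell^{2/3}\big(w+\delta\sqrt\ell\big)^{2/3}.
\end{equation}

\emph{Step 3: Summing over slabs.} For $n\in I$, Lemma~\ref{lem:bounds} shows that $(\partial_{(n,x)}\bar g)_x$ is a probability vector, and that
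\[
\E_I\partial_{(n,x)}\bar g=\frac1w\sum_{y\in\mathcal Z}\E_I\partial_{(n,x-y)}g\le\frac1w .
\]
We apply Lemma~\ref{lem:hermite} under $\E_I$, take $\E^*$, and insert \eqref{eq:L2}. We then remove $\E_I$ with \eqref{eq:change}, using $|\nabla_Ig|^2\le\ell$ and $\|\nabla_I^2g\|^2\le\ell^2$. This yields
\[
\E^*|\nabla_Ig|^2\le\frac{2T}K\E^*\|\nabla_I^2g\|^2+2^{K+1}w^{-1/3}\ell+\frac{CK}{s_0}\ell^{2/3}\big(w+\delta\sqrt\ell\big)^{2/3}+C\delta\ell^2 .
\]
Sum over $\lfloor L/\ell\rfloor$ disjoint slabs, which cover all but at most $\ell$ times. Since $\sum_I\|\nabla_I^2g\|^2\le\|\nabla^2g\|^2$, we get
\[
\Gamma(s)\le\frac{2T}K\chi(s)+2^{K+1}w^{-1/3}+\frac{CK}{s_0}\,\frac{(w+\delta\sqrt\ell)^{2/3}}{\ell^{1/3}}+C\delta\ell+\frac\ell L .
\]
Choose $K$, $w$ and $\ell$ large, in this order. Then choose $\eta$ small, which makes $\delta$ small, and finally $L_0$ large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:polymer}}\label{sec:polymer}

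We use the deletion of one step, as in \cite{FPO}. Let $Z_N$ be the partition function of the polymer at inverse temperature $\sqrt{2r}$ in a standard Gaussian environment $z$, so that $N\Psi_N(r)=Nr-\E\ln Z_N$. Fix $n\le N$. Let $\hat Z$ be the partition function with the field at time $n$ set to zero, and let $\pi$ be the law of $\sigma_n$ in that system. Conditioning on the $n$-th increment writes $\hat Z$ as an average of variables distributed as $Z_{N-1}$. Hence $\E\ln\hat Z\ge\E\ln Z_{N-1}$.

Let $\pi_u$ be the probability vector proportional to $\pi(x)e^{\sqrt{2u}\,z(n,x)}$. Gaussian integration by parts gives $r-\E\ln(Z_N/\hat Z)=\int_0^r\E|\pi_u|^2\dd u$. By Jensen's inequality, the normalizing constant of $\pi_u$ is at least $\exp(\sqrt{2u}\sum_y\pi(y)z(n,y))$, and its logarithm has conditional mean at most $u$ given $\pi$. Therefore
\[
e^{-2u}\pi(x)^2\le\E\big[\pi_u(x)^2\,\big|\,\pi\big]\le e^{8u}\pi(x)^2 .
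\]
It follows that $N\Psi_N(r)-(N-1)\Psi_{N-1}(r)\le re^{10r}\E|\pi_r|^2$. By \eqref{eq:deriv}, the average of $\E|\pi_r|^2$ over $n$ is $\Psi_N'(r)$. Summing over the length gives
\[
\Psi_N(r)\le\frac{re^{10r}}N\sum_{j=1}^N\Psi_j'(r).
\]
Integrate over $r\in[s,s+\eps]$ with $\eps\le1$, and let $N\to\infty$. Since $\Psi$ is increasing, we find $\eps\Psi(s)\le C_s(\Psi(s+\eps)-\Psi(s))$, which proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:inf}}\label{sec:inf}

In this section $d=1$ and $s_-=tA'(0)>0$. All replicas then share a part of the environment of variance at least $2s_-$. The next proposition shows that this forces a positive overlap, uniformly in the rest of the cascade.

\begin{proposition}\label{prop:contact}
Let $d=1$, $0<s_-\le T$ and $\kappa\in(0,1]$. There exist $\gamma>0$ and $L_0$ such that the following holds for all $L\ge L_0$ and all probability measures $\rho$ on $[s_-,T]$. If $s\le T$ and $\rho([0,s])\ge\kappa$, then $\Gamma(s)\ge\gamma$.
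\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
By Theorem~\ref{thm:zero}, it suffices to exclude an atom at $0$. Let $\rho_*$ correspond to $\mu$, and suppose that $\rho_*(\{s_-\})=2\kappa>0$. Take $\gamma$ from Proposition~\ref{prop:contact}, and choose $s_1\in(s_-,T)$ with $c'(s_1)\le\gamma/3$. Let $\varphi_0\colon[s_-,T]\to[0,1]$ be smooth, with $\varphi_0(s_-)=0$ and $\varphi_0=1$ on $[s_1,T]$. We apply Lemma~\ref{lem:opt} with $\varphi=\lambda\varphi_0$, where $\lambda>0$ is so small that $|\varphi'|\le\gamma/3$.

By \eqref{eq:select}, $\limsup_L\rho_L([s_1,T])\le1-2\kappa$. For large $L$, the largest point $s_L$ of $\supp\rho_L\cap[s_-,s_1]$ therefore satisfies $\rho_L([0,s_L])\ge\kappa$. Proposition~\ref{prop:contact} gives $\Gamma(s_L)\ge\gamma$, while Lemma~\ref{lem:opt}(i) gives $\Gamma(s_L)\le2\gamma/3$. This is a contradiction.
\end{proof}

It remains to prove Proposition~\ref{prop:contact}. We first show that two paths stay close, and then that close paths meet.

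\subsection{A Common Corridor}

\begin{lemma}\label{lem:corridor}
Let $d=1$ and $s_-,\eps>0$. There exist $b$ and $L_0$ such that for $L\ge L_0$ and every step path $\q$ with $q_0\ge s_-$, the Gibbs measure defining $\Psi_L(\q)$ satisfies
\[
\frac1L\sum_{n=1}^L\E\bga{\1\{|\sigma_n-\tilde\sigma_n|>b\}}\le\eps .
\]
\end{lemma}

\begin{proof}
Let $m\ge2$ be an integer, let $J=m^3$, and let $L_1$ be the largest multiple of $m^J$ that is at most $L$.

\emph{Step 1: A scale at which the path is nearly straight.} For $0\le k\le J$, let $\sigma^{[k]}\colon[0,L_1]\to\R$ interpolate $\sigma$ linearly between the multiples of $m^k$. The slopes $\dot\sigma^{[k]}$ are the averages of $\dot\sigma^{[0]}$ over nested partitions, and $|\dot\sigma^{[0]}|=1$. By orthogonality, $\sum_{k=1}^J\int_0^{L_1}|\dot\sigma^{[k-1]}-\dot\sigma^{[k]}|^2\le L_1$. So there is a deterministic $k\in\{1,\dots,J\}$ with
\[
\E\Big\langle\int_0^{L_1}|\dot\sigma^{[k-1]}-\dot\sigma^{[k]}|^2\Big\rangle\le\frac{L_1}{m^3}.
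\]
Put $w=m^{k-1}$ and $\ell=m^k$. The two interpolations agree at the multiples of $\ell$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:straight}
\frac1{L_1}\sum_{n=1}^{L_1}\E\bga{|\sigma_n^{[k-1]}-\sigma_n^{[k]}|^2}\le\frac{\ell^2}{m^3}=\frac{w^2}m .
\end{equation}
Let $\hat\sigma$ interpolate the rounded values $w\lfloor\sigma_{j\ell}/w\rfloor$ linearly between the times $j\ell$. Define the tube
\[
\mathcal T(\sigma)=\{(n,x):1\le n\le L_1,\ |x-\hat\sigma_n|\le3w\}.
\]
We always have $|\sigma_n-\sigma_n^{[k-1]}|\le w$ and $|\hat\sigma_n-\sigma_n^{[k]}|\le w$. By \eqref{eq:straight} and Markov's inequality, the expected number of $n\le L_1$ with $(n,\sigma_n)\notin\mathcal T(\sigma)$ is at most $L_1/m$.

\emph{Step 2: The second path enters the tube.} Let $\omega=z_\varnothing$ be the field at the root of the cascade. It appears in the Hamiltonian as $\sqrt{2q_0}\sum_n\omega(n,\sigma_n)$. Gaussian integration by parts gives
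\begin{equation}\label{eq:tube}
\E\Big\langle\sum_{v\in\mathcal T(\sigma)}\omega(v)\Big\rangle=\sqrt{2q_0}\sum_{n=1}^{L_1}\E\bga{\1\{(n,\tilde\sigma_n)\notin\mathcal T(\sigma)\}-\1\{(n,\sigma_n)\notin\mathcal T(\sigma)\}} .
\end{equation}
There are at most $(2m+1)^{L_1/\ell}$ tubes, and each has at most $7wL_1$ sites. By the usual bound on the maximum of Gaussian variables, the left-hand side of \eqref{eq:tube} is at most $L_1\sqrt{14\ln(2m+1)/m}$. If both paths are in the tube at time $n$, their distance is at most $6w$. With $b=6m^J$, the average in the lemma is therefore at most
\[
\frac2m+\sqrt{\frac{7\ln(2m+1)}{ms_-}}+\frac{m^J}L .
\]
Choose $m$ large, and then $L_0$ large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:contact}}

Rounding the mass of $\rho$ downward to a fine grid in $[s_-,T]$ does not decrease $\rho([0,s])$. So we may assume that $\rho$ has finitely many atoms $q_0<\dots<q_M$ and no other mass. Take $b$ from Lemma~\ref{lem:corridor} with $\eps=\kappa/2$. We may assume that $b$ is an even integer. Put $L'=L-2b$ and fix $n\in\{1,\dots,L'\}$.

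Let $Z=\sum_\alpha v_\alpha\int e^{\sqrt2Y_\q}\dd P$ be the partition function of length $L$. Deleting the time slices $n+1,\dots,n+2b$ leaves a system of length $L'$, with partition function $Z'$ and Gibbs average $\ga{\cdot}'$. Let $\E_{\mathrm{del}}$ denote the expectation over the fields in the deleted slices.

A \emph{loop} is a sequence of $2b$ increments with sum zero. Inserting a loop after time $n$ turns a configuration $(\sigma,\alpha)$ of the short system into one of the long system. Its weight is multiplied by $2^{-2b}e^{y}$, where $y$ is the field collected along the loop, and $\E_{\mathrm{del}}y=0$. Inserting one fixed loop and using Jensen's inequality gives $\ln(Z/Z')\ge-2b\ln2+\ga y'$. Hence
\[
\Lambda_n\coloneqq\E_{\mathrm{del}}\ln(Z/Z')+2b\ln2\ge0 .
\]
By \eqref{eq:mono}, we also have $\E\Lambda_n\le2b(T+\ln2)$.

In the short system, consider the event
\[
\mathcal A_n=\{|\sigma_n-\tilde\sigma_n|\le b,\ q_{\alpha\wedge\tilde\alpha}\le s\}.
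\]
Both $b$ and $\sigma_n-\tilde\sigma_n$ are even. On $\mathcal A_n$, we can thus choose two loops, depending only on $\sigma_n-\tilde\sigma_n$, such that the lengthened paths meet at time $n+b$. This map on pairs of configurations is injective. Denoting the fields along the two loops by $y$ and $\tilde y$, we get
\[
\bga{\1\{\sigma_{n+b}=\tilde\sigma_{n+b},\ q_{\alpha\wedge\tilde\alpha}\le s\}}\ge\Big\langle\1_{\mathcal A_n}\exp\big(y+\tilde y-4b\ln2-2\ln(Z/Z')\big)\Big\rangle' .
\]
By Jensen's inequality, the $\E_{\mathrm{del}}$-mean of the right-hand side is at least $\ga{\1_{\mathcal A_n}}'e^{-2\Lambda_n}$. Let $K=8b(T+\ln2)/\kappa$. By Markov's inequality, the event $\Lambda_n>K$ has probability at most $\kappa/4$. Hence
\[
\E\bga{\1\{\sigma_{n+b}=\tilde\sigma_{n+b},\ q_{\alpha\wedge\tilde\alpha}\le s\}}\ge e^{-2K}\Big(\E\ga{\1_{\mathcal A_n}}'-\frac\kappa4\Big).
\]
The law of the short system does not depend on $n$. By \eqref{eq:inv}, the event $q_{\alpha\wedge\tilde\alpha}\le s$ has probability $\rho([0,s])\ge\kappa$ in that system. Lemma~\ref{lem:corridor} then shows that the average of $\E\ga{\1_{\mathcal A_n}}'$ over $n\le L'$ is at least $\kappa/2$, for large $L$. Summing over $n$ and using \eqref{eq:GammaR}, we conclude that
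\[
\Gamma(s)\ge\frac{L'}L\,\frac\kappa4\,e^{-2K}\ge\frac\kappa8\,e^{-2K}
\]
for all large $L$, uniformly in $\rho$ and $s$. \qed

\section{Outlook}\label{sec:outlook}

\subsection{Higher Dimensions}

By Theorem~\ref{thm:zero}, a Parisi measure in any dimension either has an atom at zero or has infinite support. For $d=2$ and $A'(0)>0$, we have shown that replica symmetry is broken at every temperature, but we have not excluded the atom. Since $\beta_c(2)=0$, we expect Theorem~\ref{thm:inf} to hold in this case. The only missing input is Proposition~\ref{prop:contact}. Its proof uses nothing about the transversal fluctuations beyond the fact that the path is Lipschitz, and this is not enough in the plane, where the tubes are too large. An approach along the lines of \cite{Lac} would need a diffusive bound on the path in the presence of the cascade.

\subsection{The Shape of the Support}

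Theorem~\ref{thm:inf} shows that the support accumulates at zero. It does not decide whether the support contains an interval. Our estimates are also far too weak to give the order of $\mu([0,x])$ as $x\downarrow0$. Proposition~\ref{prop:chaos} rests on the sensitivity of the polymer to its environment, so we expect this order to be governed by the KPZ fluctuation exponent.

\end{document}
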